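# Lower bounds for approximating the multi-stage facility location problem with unordered connection costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study facility location over a fixed number $T\ge2$ of stages, where the metric that prices a connection depends on the stage in which the facility was opened. Cai, Yang and Tang obtain the ratio 1.86 for two stages when the first metric is dominated by the second. We ask how far this result extends when the metrics are not ordered. We construct instances whose integrality gap approaches $3T/4$, and prove that every ratio below $3T/4$ is NP-hard under the Unique Games Conjecture. The hardness persists with one scenario, and with any constant factor allowed on the connection cost. Without the conjecture we obtain the bound $3(T-1)^2/(4T)$ for $T\ge3$. Conversely, for an explicitly given scenario tree, a randomized algorithm loses $3T/4$ on the facility cost and 21 on the connection cost. So, under the conjecture, $3T/4$ is the optimal facility factor for every $T\ge2$ and the optimal approximation ratio for every $T\ge28$.

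**Keywords** Facility location · Hardness of approximation · Integrality gap · Multi-stage · Soft-capacitated

## 1 Introduction

*The Uncapacitated Facility Location Problem* (UFL) asks for a set of facilities that minimizes the opening cost plus the distances from the clients to their nearest open facilities. In a single metric it is well understood. Guha and Khuller (1999) prove the lower bound 1.463, Li (2013) achieves 1.488, and a preprint of Hajiaghayi et al. (2026) reaches the threshold.

When demand is uncertain, facilities are built in stages, and the time at which a facility is built may affect the cost of using it. Cai et al. (2012) model this by *The 2-Stage Stochastic Facility Location Problem With Different Connection Cost* (TSFLD). Facilities of the first stage are reached through a metric $c^1$, those of the second through a metric $c^2$, and $c^1\le c^2$. They reduce TSFLD to *The Dynamic Facility Location Problem* (DFL), for which Ye and Zhang (2006) give a 1.86-approximation algorithm. Their ratio 3.72 for soft capacities is derived from this result. The order of the metrics is what supplies the triangle inequality of DFL. With one scenario, the same argument gives 1.86 for any number of metrics $c^1\le\dots\le c^T$.

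Two lines of work bear on the unordered case. The first concerns vertex cover in $T$-partite $T$-uniform hypergraphs, which is a special case of it. Lovász (1975) gives the ratio $T/2$, and Aharoni et al. (1996) give a matching integrality gap. Guruswami et al. (2015) prove hardness $T/2-\varepsilon$ under the Unique Games Conjecture (UGC) of Khot (2002), and $(T-1)^2/(2T)-\varepsilon$ without it. To our knowledge, $\max\{1.463,T/2\}$ is the best earlier lower bound for $T$ unordered metrics.

The second line is due to Candogan and Feng (2023), who give greedy algorithms for clients that have $T$ alternative locations in one metric. Placing our $T$ metrics far apart yields an instance of their model. That model contains vertex cover in all $T$-uniform hypergraphs, so under UGC it admits no ratio below $T$.

We show that the answer for $T$ unordered metrics lies halfway between these two values. Our lower bound is $3T/4$ under UGC. For two stages it is $3/2$, so the problem is strictly harder than UFL. For three stages it is $9/4$, so the ratio 1.86 cannot survive without the order. We match the bound for $T\ge28$, and obtain a ratio below $T$ for every $T\ge3$. With soft capacities, charged as in Sect. 2, we match it up to an additive constant. A recent preprint (OpenAI 2026) presents a proof of UGC. We keep the hypothesis explicit, and also prove a slightly weaker bound that does not use it.

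Sect. 2 defines the problems and Sect. 3 relates them. Sect. 4 constructs the gap example, and Sect. 5 turns it into a hardness proof. Sect. 6 gives the algorithms, and Sect. 7 lists what remains open. Throughout, $T\ge2$ is a constant, distinct points of a metric may be at distance zero, and $a^+=\max\{a,0\}$.

## 2 Definition

In *The $T$-Stage Facility Location Problem with Unordered Connection Costs* ($T$-FLU), the input has locations $\mathcal F$, clients $\mathcal D$, and metrics $c^1,\dots,c^T$ on $\mathcal F\cup\mathcal D$. It also has an explicit scenario tree with levels $1,\dots,T$. Node $\nu$ is reached with probability $p_\nu>0$, and each leaf $A$ lies on level $T$ and specifies a set of clients. At a node $\nu$ of level $t$ we may open location $i$ at cost $f_i^\nu$. A client $j$ of any leaf below $\nu$ may then use this facility at cost $c^t_{ij}$. A location may be opened in several stages, and each opening is paid for. We minimize the expected total cost. TSFLD is the case $T=2$, $c^1\le c^2$, in which reopening never helps.

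*The soft-capacitated version* ($T$-SCFLU) also has capacities $u_i$. A facility opened at $\nu$ that serves $k$ clients in the realized scenario is charged $\max\{1,\lceil k/u_i\rceil\}f_i^\nu$ in that scenario.

In *The $T$-Metric Facility Location Problem* ($T$-MFL), the facilities are divided into classes $\mathcal F_1,\dots,\mathcal F_T$, and client $j$ has weight $w_j$. There is a metric $d^t$ on each $\mathcal F_t\cup\mathcal D$, and $d_{ij}=d^t(i,j)$ for $i\in\mathcal F_t$. The problem is to find an optimal integral solution of

$$\text{Minimize }\sum_i f_iy_i+\sum_j w_j\sum_i d_{ij}x_{ij}\qquad\text{s.t. }\sum_i x_{ij}=1\ \ \forall j;\qquad 0\le x_{ij}\le y_i\ \ \forall i,j.\tag{LP}$$

A *$(\gamma,\lambda)$-approximation algorithm* runs in polynomial time. Its expected cost is at most $\gamma F+\lambda C$ whenever some solution has facility cost $F$ and connection cost $C$. We call a guarantee NP-hard if achieving it deterministically implies P = NP, and achieving it with randomness implies NP = RP.

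A *layered covering instance* has classes $\mathcal F_1,\dots,\mathcal F_T$ with costs $f_i$, and *scales* $\sigma=0,\dots,N-1$. For each scale, $\mathcal F_t$ has a partition $\Pi_t^\sigma$ into *blocks*, and $\Pi^\sigma_t$ refines $\Pi_t^{\sigma+1}$. There is also a list of *requests*. A request has a scale $\sigma$, and is a nonempty union of blocks with at most one block from each $\Pi_t^\sigma$. A *cover* is a set of facilities that meets every request. A *fractional cover* is a vector $y\ge0$ whose sum over every request is at least 1.

## 3 Reduction

The first lemma transfers algorithms. Its second part is the linear-cost reduction of Mahdian et al. (2006), which Cai et al. (2012) also use.

**Lemma 1** *A $(\gamma,\lambda)$-approximation algorithm for $T$-MFL gives one for $T$-FLU, and gives a $(\gamma+\lambda)$-approximation algorithm for $T$-SCFLU.*

*Proof* Class $t$ consists of the pairs $(i,\nu)$ with $\nu$ on level $t$, at cost $p_\nu f_i^\nu$. The clients are the pairs $(j,A)$ with $j\in A$, of weight $p_A$. In $d^t$, attach $(i,\nu)$ to $\nu$ and attach $(j,A)$ to the level-$t$ ancestor of $A$. Points attached to the same node keep their distance in $c^t$. All other pairs are at a large distance $H$. For $H$ large enough this is a metric, and an output that uses a connection of length $H$ can be replaced by a cheaper fixed feasible solution. The other solutions correspond to those of $T$-FLU, with the same costs.

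For soft capacities, add $f_i^\nu/u_i$ to the distance from $(i,\nu)$ to every other point. This preserves the triangle inequality. A solution with true costs $(F,C)$ now has facility cost at most $F$ and connection cost at most $F+C$. Conversely, the true cost of a solution is at most its modified cost, since $\max\{1,\lceil k/u\rceil\}\le1+k/u$. So the output costs at most $\gamma F+\lambda(F+C)$. ∎

The second lemma transfers lower bounds.

**Lemma 2** *Fix $N$ and $\zeta,Z>0$. From a layered covering instance with $N$ scales we can build, in polynomial time, an instance of $T$-FLU with one scenario and ultrametric costs that has the following properties.*

1. *Opening a cover, with class $t$ in stage $t$, gives connection cost at most $\zeta$. The same holds fractionally for a fractional cover.*
2. *Every solution costs at least $Z$, or at least the minimum cost of a cover.*

*Both properties also hold for the instance of $T$-MFL obtained by restricting $c^t$ to $\mathcal F_t\cup\mathcal D$.*

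*Proof* Let $n$ be the number of requests, and let $\kappa=\max\{2,\lceil nZ/\zeta\rceil\}$. Location $i$ costs $f_i$ in every stage. For distinct $i,i'\in\mathcal F_t$ put $c^t(i,i')=\kappa^\sigma$, where $\sigma$ is the least scale at which they share a block, or $N$ if there is none. Add two points at distance $\kappa^N$ from everything else, and put all locations of the other classes on the first of them.

A request of scale $\sigma$ becomes $\kappa^{N-1-\sigma}$ identical clients. In $c^t$ they sit on a facility of the request's block in class $t$. If it has no such block, they sit on the second added point. Such a client is within $\kappa^\sigma$ of every facility of that block, and at least $\kappa^{\sigma+1}$ from every other location.

Multiply all distances by $\zeta/(n\kappa^{N-1})$. The clients of a request then pay at most $\zeta/n$ in total if they are served by facilities of the request, opened in their own stages. If no such facility is open, they pay at least $\kappa\zeta/n\ge Z$. ∎

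The price of $i\in\mathcal F_t$ outside stage $t$ plays no role in this proof. The prices may therefore follow any prescribed inflation factors.

## 4 The integrality gap

Fix positive integers $q$ and $L$, and let $N=3^L$. For $0\le\ell\le L$, divide the scales into $3^\ell$ equal runs of consecutive scales, called the *intervals of depth $\ell$*. An interval $I$ of depth $\ell<L$ splits into three intervals $I_0<I_1<I_2$ of depth $\ell+1$.

The *gadget* has a quadruple of facilities for each class $t$, each interval $I$ of depth $\ell<L$, and each $m\in\{q+1,\dots,2q\}$. Each of its four facilities has *size* $m$ and cost $1/(qL3^\ell)$. This cost is the probability of $(I,m)$ when $\ell$, then $I$, and then $m$ are chosen uniformly. In $\Pi_t^\sigma$ the quadruple forms

- four singletons if $\sigma$ is below $I_1$,
- two fixed pairs if $\sigma\in I_1$,
- one block if $\sigma$ is above $I_1$.

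The size $m(B)$ of a block $B$ is the sum of the sizes in it. Its *price* is the cost of one of its facilities.

A request can only combine blocks of one scale, so a cover might rely on different classes at different scales. The next lemma shows that the random interval makes this almost useless.

**Lemma 3** *Suppose some blocks of the gadget are marked. Let $a_t(\sigma)$ be the maximum of $\min\{m(B),6q\}$ over the marked $B\in\Pi_t^\sigma$, or 0 if there is none. Suppose that, for some number $\tau$,*

$$\sum_{t=1}^T a_t(\sigma)\le3q(2T-\tau)\qquad\text{for every }\sigma.\tag{1}$$

*Then there are pairwise disjoint unmarked blocks of total price at least $3\tau/2-9T/L$.*

*Proof* Put $a_t(I)=\min_{\sigma\in I}a_t(\sigma)$ and $M_t(I)=\max_k a_t(I_k)$. Fix $t$ and $I$, and write $M=M_t(I)$ and $u=M/(2q)$. We claim that, on average over $m$, the quadruple $(t,I,m)$ contains at least $3-u$ disjoint unmarked blocks.

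We may assume $u<3$, that is, $M<6q$. A block with $2^k$ facilities of this quadruple belongs to $\Pi_t^\sigma$ for all $\sigma\in I_k$. It is therefore unmarked if its size exceeds $M$. This gives

$$\mathbf 1[4m>M]+\mathbf 1[2m>M]+2\cdot\mathbf 1[m>M]$$

disjoint unmarked blocks. Since $\Pr[m>x]\ge\min\{1,2-x/q\}$, the average of this count is at least

- $2+2(1-u)$ for $u\le1$,
- $1+(2-u)$ for $1\le u\le2$,
- $2-u/2$ for $2\le u<3$.

Each of these is at least $3-u$, which proves the claim.

Now let $I$ be random. Since $a_t(I_k)\ge a_t(I)$, we have

$$M_t(I)\le a_t(I)+\sum_{k=0}^2\bigl(a_t(I_k)-a_t(I)\bigr).$$

Let $\bar a_\ell$ be the mean of $a_t$ over the intervals of depth $\ell$. The last sum has expectation $\frac3L\sum_{\ell<L}(\bar a_{\ell+1}-\bar a_\ell)\le18q/L$. Also $\sum_t a_t(I)\le3q(2T-\tau)$ by (1). Hence the total price is at least

$$\sum_t\Bigl(3-\frac{\mathbb E\,M_t(I)}{2q}\Bigr)\ge3T-\frac32(2T-\tau)-\frac{9T}L=\frac{3\tau}2-\frac{9T}L.\qquad∎$$

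To obtain the example, put $Q=3qT$. At every scale, take as requests all unions of at most one block per class whose total size is at least $Q$. Giving the value $m/Q$ to each facility of size $m$ is a fractional cover. As $\mathbb E[4m]=6q+2$, it costs $T(6q+2)/Q=2+2/(3q)$.

Given an integral cover, mark the blocks that it misses. Then (1) holds with $\tau=T$, since otherwise a request would be missed. By Lemma 3 the cover costs at least $3T/2-9T/L$. Apply Lemma 2 with $Z=2T$, and let $q,L\to\infty$ and $\zeta\to0$. We obtain the first lower bound.

**Theorem 1** *For every $T\ge2$, the integrality gap of (LP) is at least $3T/4$, even for ultrametrics.*

## 5 The hardness of approximation

We attach a long code to the gadget, as Guruswami et al. (2015) do with the example of Aharoni et al. (1996). The decoding follows the method of Dinur and Safra (2005) and Khot and Regev (2008).

A *label instance* has variables $v$ with weights $\omega_v$ summing to 1, and label sets $\Lambda_v$ of constant size. Its constraints are triples $(v,v',\pi)$ with $\pi:\Lambda_v\to\Lambda_{v'}$. A set $W$ of variables is *$g$-consistent* if its variables have nonempty lists $\Gamma_v\subseteq\Lambda_v$ of size at most $g$ such that $\pi(\Gamma_v)\cap\Gamma_{v'}\ne\emptyset$ for every constraint inside $W$.

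**Lemma 4** *For every $\eta\in(0,1)$ and every positive integer $g$, it is NP-hard to distinguish these two cases.*

- *Yes: some 1-consistent set has weight at least $1-\eta$.*
- *No: every $g$-consistent set has weight at most $\eta$.*

*Under UGC the same holds when every $\pi$ is a bijection.*

*Proof* The last statement is the strong form of UGC that Khot and Regev (2008) derive from it.

For the first we use Dinur et al. (2005). For all $l\ge2$ and $\varepsilon'>0$, they construct instances with $l$ layers of variables. It is NP-hard to tell whether all constraints can be satisfied, or at most an $\varepsilon'$ fraction of those between any two layers. Moreover, if a set contains a $\delta$ fraction of each of $\lceil2/\delta\rceil$ layers, then it spans a $\delta^2/4$ fraction of the constraints between some two layers.

Take $l=\lceil10/\eta^2\rceil$ and spread weight $1/l$ evenly over each layer. A set of weight above $\eta$ contains an $\eta/2$ fraction of at least $\eta l/2\ge\lceil4/\eta\rceil$ layers. If it is $g$-consistent, then random labels from its lists satisfy an expected fraction at least $\eta^2/(16g^2)$ of the constraints between two layers. Choose $\varepsilon'$ smaller than this. ∎

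Let $\mu_p$ be the distribution on subsets of a finite set that includes each element independently with probability $p$. The *total influence* of a family $\mathcal G$ under $\mu_p$ is the expected number of elements whose flipping changes membership in $\mathcal G$. We use two standard facts.

- If $\mathcal G$ is closed under taking subsets, then its total influence is $-d\mu_p(\mathcal G)/dp$ (Russo 1982).
- A family of bounded total influence agrees, outside any prescribed positive measure, with a family determined by a bounded number of elements. The bound is independent of the ground set and uniform for $p$ in a compact subinterval of $(0,1)$ (Friedgut 1998).

**Lemma 5** *For $\varepsilon,\xi\in(0,1/2)$ there are $h,h'$, depending only on $\varepsilon,\xi,T$, with the following property. Let $2\xi\le p\le1$, and let $\mathcal G$ be closed under taking subsets, with $\mu_p(\mathcal G)\ge\varepsilon$. Then there are sets $J\subseteq J'$ with $|J|\le h$ and $|J'|\le h'$ such that*

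$$\Pr_{X\sim\mu_{p-2\xi}}\bigl[(X\cup K)\setminus J\in\mathcal G\bigr]\ge1-\frac1{2T}$$

*for every $K$ with $|K|\le Th$ and $K\cap J'=\emptyset$.*

*Proof* Let $\beta=1/(4T)$. By the mean value theorem, the total influence is at most $2/\xi$ at some bias $r\in[p-\xi,p-\xi/2]$. So $\mathcal G$ differs in $\mu_r$-measure at most $\varepsilon\beta/2$ from a family determined by a set $J$ of at most $h$ elements. That family has measure at least $\varepsilon/2$. Hence, for some $J_0\subseteq J$, a set $X\sim\mu_r$ conditioned on $X\cap J=J_0$ lies in $\mathcal G$ with probability at least $1-\beta$.

Put $\mathcal H=\{X:X\setminus J\in\mathcal G\}$. Both $\mathcal G$ and $\mathcal H$ are closed under taking subsets, so $\mu_{p-\xi}(\mathcal H)\ge\mu_r(\mathcal H)\ge1-\beta$.

Now let $X\sim\mu_{p-2\xi}$. Call $K$ *bad* if $|K|\le Th$ and $\Pr[X\cup K\notin\mathcal H]>2\beta$. The empty set is not bad. Choose $n$ with $(1-\xi^{Th})^n\le1/2$. If there were $n$ disjoint bad sets, an independent $Y\sim\mu_\xi$ would contain one of them with probability at least $1/2$. This would give $\Pr[X\cup Y\notin\mathcal H]>\beta$, which is impossible because $X\cup Y$ has bias at most $p-\xi$.

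Let $J'$ be the union of $J$ and a maximal collection of disjoint bad sets. Then $|J'|\le h+nTh$, and $J'$ meets every bad set. ∎

**The construction.** We treat two cases together.

- In the *bijective case*, all $\pi$ are bijections and $\tau=T$.
- In the *general case*, $T\ge3$ and $\tau=T-1$.

Put $Q=3q\tau$, so that $Q\ge6q$. Give the four facilities of each quadruple consecutive arcs of length $m$ in the cycle $\mathbb Z_Q$, with the arcs of each pair adjacent. The arcs of a block $B$ have a union $P(B)$ of $\min\{m(B),Q\}$ points.

For every variable $v$ and every map $\alpha:\Lambda_v\to\mathbb Z_Q$, take a copy $(v,\alpha)$ of the gadget, and multiply its costs by $\omega_vQ^{-|\Lambda_v|}$. The blocks of the instance are the blocks of these copies.

To form a request, choose a constraint $(v,v',\pi)$, a scale $\sigma$, a set $\mathcal T$ of at least two classes, and a class $t_0\in\mathcal T$. For each $t\in\mathcal T$ choose a block $B_t\in\Pi^\sigma_t$ of the gadget. Take $B_{t_0}$ in a copy $(v',\alpha_{t_0})$, and take each other $B_t$ in a copy $(v,\alpha_t)$. Their union is a request if every label $e\in\Lambda_v$ satisfies

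$$\alpha_{t_0}(\pi(e))\in P(B_{t_0})\quad\text{or}\quad\alpha_t(e)\in P(B_t)\text{ for some }t\in\mathcal T\setminus\{t_0\}.\tag{2}$$

This is a layered covering instance of polynomial size.

**Lemma 6** *In the Yes case some cover costs at most $\frac{2T}\tau\bigl(1+\frac1{3q}\bigr)+4T\eta$.*

*Proof* Let $W$ be the 1-consistent set, with labels $e_v$. For $v\in W$, choose in each copy $(v,\alpha)$ the facilities whose arcs contain $\alpha(e_v)$. For $v\notin W$, choose all facilities of all copies. The cost is at most $T(6q+2)/Q+4T\eta$, as stated.

A request contains a block at each end of its constraint, so it is met if either end is outside $W$. Otherwise $\pi(e_v)=e_{v'}$, and (2) with $e=e_v$ shows that it is met. ∎

**Lemma 7** *For every $\varepsilon\in(0,1/2)$ there is $g$, depending only on $\varepsilon,T,q$, such that in the No case every cover costs at least*

$$(1-N'\eta)(1-\varepsilon)\Bigl(\frac{3\tau}2-\frac{9T}L\Bigr)^+.$$

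*Here $N'$ depends only on $T,q,L$.*

*Proof* Fix a cover $S$. Mark a block of the gadget *at $v$* if $S$ misses it in at least an $\varepsilon$ fraction of the copies of $v$. Call $v$ *heavy* if this marking violates (1). If $v$ is not heavy, Lemma 3 shows that $S$ spends at least $\omega_v(1-\varepsilon)(3\tau/2-9T/L)^+$ on its copies. It remains to bound the weight of the heavy variables.

A heavy variable has a *witness*: a scale $\sigma$ and marked blocks $B_t\in\Pi_t^\sigma$, for $t$ in some set $\mathcal T$, with

$$\sum_{t\in\mathcal T}\min\{m(B_t),6q\}\ge3q(2T-\tau)+1.\tag{3}$$

Let $N'$ be the number of possible witnesses. We show that the set $W$ of variables with a given witness is $g$-consistent. The heavy variables then have weight at most $N'\eta$.

The right side of (3) is $Q+1$ in the bijective case and $Q+6q+1$ in the general case. In particular $|\mathcal T|\ge2$. Fix $t_0\in\mathcal T$, and put $p_t=|P(B_t)|/Q$ and $\xi=1/(2TQ)$. Then $p_t\ge2\xi$, and (3) gives

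$$\sum_{t\in\mathcal T}(p_t-2\xi)\ge1\ \text{ (bijective case)},\qquad\sum_{t\in\mathcal T\setminus\{t_0\}}(p_t-2\xi)\ge1\ \text{ (general case)}.\tag{4}$$

For $v\in W$ and $t\in\mathcal T$, consider the maps $\alpha$ such that $S$ misses $B_t$ in the copy $(v,\alpha)$. Let $\mathcal G_{v,t}$ consist of the sets $\alpha^{-1}(P(B_t))$ for these maps, and all their subsets. Since $B_t$ is marked, $\mu_{p_t}(\mathcal G_{v,t})\ge\varepsilon$. Lemma 5 gives sets $J_{v,t}\subseteq J'_{v,t}$. Put $J_v=\bigcup_tJ_{v,t}$, and let $\Gamma_v$ be $\bigcup_tJ'_{v,t}$ together with one arbitrary label. Then $|J_v|\le Th$ and $|\Gamma_v|\le g:=Th'+1$.

Suppose that a constraint $(v,v',\pi)$ inside $W$ has $\pi(\Gamma_v)\cap\Gamma_{v'}=\emptyset$. Let $K'=\pi(J_v)$. Let $K=\pi^{-1}(J_{v'})$ in the bijective case, and $K=\emptyset$ in the general case. Both sets have at most $Th$ elements, and $K\cap\Gamma_v=K'\cap\Gamma_{v'}=\emptyset$.

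Draw $X_{t_0}\subseteq\Lambda_{v'}$ and $X_t\subseteq\Lambda_v$ for $t\in\mathcal T\setminus\{t_0\}$, where each $X_t$ has law $\mu_{p_t-2\xi}$. By (4) we can couple them so that $\Lambda_v$ is always covered: in the general case by the sets $X_t$ with $t\ne t_0$, and in the bijective case by these together with $\pi^{-1}(X_{t_0})$. To do so, cover a circle of length 1 by arcs of the lengths in (4), and draw an independent uniform point for each label.

By Lemma 5 and a union bound, with positive probability we have

$$Y_{t_0}:=(X_{t_0}\cup K')\setminus J_{v'}\in\mathcal G_{v',t_0}\quad\text{and}\quad Y_t:=(X_t\cup K)\setminus J_v\in\mathcal G_{v,t}\ \text{ for all }t\ne t_0.$$

The set $\pi^{-1}(Y_{t_0})$ and the sets $Y_t$ with $t\neq t_0$ still cover $\Lambda_v$. Indeed, the first contains $J_v$, each of the others contains $K$, and every remaining label is covered as before. The maps $\alpha_t$ that certify these memberships therefore satisfy (2). They define a request that $S$ misses, a contradiction. ∎

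Choose $q$ and $L$ large, then $\varepsilon$ small, and then $\eta$ small. The bounds of Lemmas 6 and 7 approach $2T/\tau$ and $3\tau/2$, whose quotient is $3\tau^2/(4T)$. Apply Lemma 2 with $Z=2T$. In the Yes case the connection cost is at most $\zeta$, and $\lambda\zeta$ can be made negligible for any constant $\lambda$. Finally, $T$-FLU is the case of $T$-SCFLU in which every $u_i$ equals the number of clients. This proves the next two theorems.

**Theorem 2** *Assume UGC, and fix $T\ge2$, $\varepsilon>0$ and $\lambda\ge1$. Then $(3T/4-\varepsilon,\lambda)$-approximation of $T$-FLU is NP-hard, even with one scenario and ultrametric costs. In particular, every constant ratio below $3T/4$ is NP-hard for $T$-FLU and for $T$-SCFLU.*

**Theorem 3** *For $T\ge3$, Theorem 2 holds without UGC if $3T/4$ is replaced by $3(T-1)^2/(4T)$.*

## 6 The approximation algorithms

Let $(x,y)$ be a feasible solution of (LP), and let $C_j=\sum_id_{ij}x_{ij}$. Write $B^t_j(R)=\{i\in\mathcal F_t:d_{ij}\le R\}$ and $\delta_j(R)=\bigl(1-\sum_ty(B_j^t(R))\bigr)^+$. Client $j$ sends at least $\delta_j(R)$ of its demand farther than $R$, so

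$$\int_0^\infty\delta_j(R)\,dR\le C_j.\tag{5}$$

We design roundings that open $i$ with probability at most $\gamma y_i$ and connect $j$ at expected cost at most $\lambda C_j$. Applied to the fractional solution minimizing $\gamma F+\lambda C$, such a rounding is a $(\gamma,\lambda)$-approximation algorithm.

The first rounding coordinates the classes by random thresholds with a constant sum, an idea that goes back to Lovász (1975).

**Lemma 8** *We can draw $\theta_1,\dots,\theta_T$, each uniform on $[1/2,1]$, so that $\Pr[\theta_t>s_t\ \forall t]\le3\delta$ whenever $\delta\ge0$ and $\sum_ts_t\ge\frac{3T}4(1-\delta)$.*

*Proof* Split the classes into pairs and at most one triple. In some group the mean of the $s_t$ is at least $\frac34(1-\delta)$. It therefore suffices to treat $T=2$ and $T=3$, and we may assume $\delta\le1/3$. Write $\theta_t=(1+U_t)/2$ and $b_t=2s_t-1$. The event becomes $U_t>b_t$ for all $t$.

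For a pair, let $U_1$ be uniform on $[0,1]$ and $U_2=1-U_1$. The probability is at most $(1-b_1-b_2)^+\le3\delta$.

For a triple, let $U$ be uniform on $[0,1/2]$. By a fair coin, let $(U_1,U_2,U_3)$ be $(U,U+\frac12,1-2U)$ or $(U+\frac12,U,1-2U)$. For each side of the coin, the event confines $U$ to an interval. Its probability is the sum of the two lengths.

The first interval lies between $\max\{b_1,b_2-\frac12\}$ and $(1-b_3)/2$. The second is the same with $b_1$ and $b_2$ exchanged. Since $\sum_tb_t\ge\frac32-\frac92\delta$, each has length at most $\frac12(\frac32-\sum_tb_t)^+\le\frac94\delta$. If both are nonempty, their lengths sum to at most $1-\sum_tb_t\le\frac92\delta-\frac12\le3\delta$. ∎

Within a class we use clusters of mass at least $1/2$ and a forest of nearest neighbors, as in the $k$-median roundings of Charikar et al. (2002) and Charikar and Li (2012). Fix a class with metric $d$, and a vector $z\ge0$ on it. Let $r_j(\theta)$ be the least radius of a ball around $j$ with $z$-mass at least $\theta$, or $\infty$ if there is none. Put $\rho_j=r_j(1/2)$. If the total mass is below $1/2$, open nothing. Otherwise, given $\theta\in[1/2,1]$, proceed as follows.

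- Scan the clients by nondecreasing $\rho_j$. Make $j$ a *center* if no earlier center is within $2\rho_j$. Put each facility in the *cell* of a nearest center.
- Join each center to its nearest other center, if any, breaking ties by a fixed order of the pairs. The result is a forest. Color it properly with two colors.
- Toss a fair coin to choose a color. Centers $k$ of that color get $V_k=\theta$, and the others get $V_k=1-\theta$.
- For each center $k$, lay out the facilities of its cell by nondecreasing distance from $k$, as consecutive right-closed intervals of lengths $z_i$ starting at 0. Open the facility whose interval contains $V_k$, if there is one.

**Lemma 9** *If $\theta$ is uniform on $[1/2,1]$, then $i$ is opened with probability at most $z_i$. For each fixed $\theta$, the expected distance from $j$ to an open facility is at most $7r_j(\theta)$.*

*Proof* The first claim holds because $V_k$ is uniform on $[0,1]$.

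Distinct centers satisfy $d(k,k')>2\max\{\rho_k,\rho_{k'}\}$. So the ball of radius $\rho_k$ around $k$ lies in the cell of $k$. When $V_k=1-\theta$, a facility therefore opens within $\rho_k$ of $k$. (If $V_k=0$, we open the first facility of positive mass.)

Let $R=r_j(\theta)<\infty$. There is a center $k$ with $\rho_k\le\rho_j\le R$ and $d(j,k)\le2R$. With probability $1/2$ the coin gives $k$ the value $1-\theta$, and then $j$ pays at most $3R$. Otherwise $V_k=\theta$, and there are two cases.

If all facilities within $R$ of $j$ lie in the cell of $k$, then this cell has mass at least $\theta$ within $3R$ of $k$. So $j$ pays at most $5R$.

If one of them lies in another cell, then some other center is within $6R$ of $k$. The nearest neighbor $k'$ of $k$ has $d(k,k')\le6R$, $\rho_{k'}\le3R$ and $V_{k'}=1-\theta$. So $j$ pays at most $2R+6R+3R=11R$.

The expectation is at most $(3R+11R)/2=7R$. ∎

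Now put $z=\frac{3T}4y$, draw the thresholds of Lemma 8, and run the procedure in class $t$ with $\theta_t$. Given the thresholds, client $j$ pays at most $7\min_tr^t_j(\theta_t)$ in expectation. This minimum exceeds $R$ exactly when $\theta_t>z(B_j^t(R))$ for all $t$, which has probability at most $3\delta_j(R)$. By (5), client $j$ pays at most $21C_j$. We have a $(3T/4,21)$ rounding.

For small $T$ we combine it with a second rounding. The next lemma and its proof are a minor variant of Byrka et al. (2026, Lemma 3.4). We include the proof because a class may have total mass below 1.

**Lemma 10** *Given $z\in[0,1]^{\mathcal F_t}$, we can open each $i\in\mathcal F_t$ with probability $z_i$ so that the following holds. Let $j$ be a client, and let $D$ be its distance to the opened set. For all $b\ge0$ and $0\le\chi\le z$ with $s=\sum_i\chi_i\le1$,*

$$\mathbb E\min\{b,D\}\le\Phi:=(1-s)b+2V,\qquad\text{where }V=\sum_i\chi_id_{ij}.$$

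*Proof* Discard the facilities with $z_i=0$, and let $Z=\sum_iz_i$. If $Z\le1$, open at most one facility, choosing $i$ with probability $z_i$. The bound is then immediate.

Otherwise each $i$ selects its nearest unit of mass, starting with its own. This gives amounts $n_{ik}\le z_k$ with $\sum_kn_{ik}=1$ and $n_{ii}=z_i$. Let $r_i$ be the largest distance used. Pick $k$ with probability $z_k/Z$ and open it. Delete each $i$ with probability $n_{ik}/z_k$, and recurse. In this step $i$ is opened with probability $z_i/Z$ and deleted with probability $1/Z$. By induction it is eventually opened with probability $z_i$.

We prove the bound by induction as well. Declare a pick of $k$ *direct* with independent probability $\chi_k/z_k$. After a direct pick, $D\le d_{kj}$. After any other pick, apply the induction hypothesis with $\min\{b,d_{kj}\}$ and the surviving part of $\chi$. It bounds the conditional expectation by

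$$\Phi+\sum_{i\text{ deleted}}\chi_ig_i,\qquad g_i=\min\{b,d_{ij}+r_i\}-2d_{ij}.$$

The probability that the pick is not direct and deletes $i$ is $\phi_i/Z$, where

$$\phi_i=(1-s)+\sum_k\chi_k(1-n_{ik}/z_k).$$

If $n_{ik}<z_k$, then $r_i\le d_{ij}+d_{kj}$, so $g_i\le d_{kj}$. Hence $\phi_ig_i\le(1-s)(b-2d_{ij})+V$. Altogether,

$$Z\,\mathbb E\min\{b,D\}\le V+(Z-s)\Phi+s(1-s)b-2(1-s)V+sV=Z\Phi-(1-s)V\le Z\Phi.\qquad∎$$

Apply Lemma 10 independently in each class with $z_i=\min\{1,Ty_i\}$. Let $D_t$ be the distance of $j$ to the opened set in class $t$. Let $X_t\in[0,\infty]$ be further independent variables with $\Pr[X_t>R]=(1-Ty(B_j^t(R)))^+$.

Take for $\chi$ the nearest mass within distance $b/2$ of $j$, up to one unit. The lemma then reads $\mathbb E\min\{b,D_t\}\le\mathbb E\min\{b,2X_t\}$. By independence we may replace $D_t$ by $2X_t$ in $\mathbb E\min\{b,D_1,\dots,D_T\}$, one class at a time, and let $b\to\infty$. This gives

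$$\mathbb E\min_tD_t\le2\int_0^\infty\prod_t\bigl(1-Ty(B_j^t(R))\bigr)^+dR\le2C_j.$$

The last step uses (5) and the fact that the smallest factor is at most $\delta_j(R)$. We have a $(T,2)$ rounding.

For $T\le28$, use the first rounding with probability $4(T-2)/(T+76)$ and the second otherwise. Both factors then equal $78T/(T+76)$. With Lemma 1 we obtain the upper bounds.

**Theorem 4** *For every $T\ge2$, $T$-FLU has randomized $(3T/4,21)$- and $(T,2)$-approximation algorithms, and a randomized algorithm of ratio $\max\{3T/4,\ 78T/(T+76)\}$. $T$-SCFLU has a randomized algorithm of ratio $\min\{3T/4+21,\ T+2\}$.*

Since $3T/4\ge21$ for $T\ge28$, the first rounding meets the bounds of Theorems 1 and 2.

**Theorem 5** *For $T\ge28$, the integrality gap of (LP) is exactly $3T/4$. If UGC holds and NP ≠ RP, then:*

1. *for every $T\ge2$, the least $\gamma$ such that $T$-FLU has a $(\gamma,\lambda)$-approximation algorithm for some constant $\lambda$ is $3T/4$;*
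2. *for every $T\ge28$, the best approximation ratio for $T$-FLU is $3T/4$.*

## 7 Concluding remark

Without an order on the metrics, each stage adds $3/4$ to the best facility factor under UGC. The exact ratio remains open for $2\le T\le27$. For two stages our bounds are $3/2$ and 2, and in view of Candogan and Feng (2023) we claim no novelty for the ratio 2. The hard instances violate $c^1\le c^2$, so they do not raise the lower bound 1.463 for the ordered problem TSFLD.
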